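# Three Spare Neurons Break the Forward Bootstrap: Limit Laws and Pertinence for Least-Squares ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Pertinent prediction intervals based on ReLU networks rest on two premises: the normalized estimation error has a limit law, and the forward bootstrap reproduces it. We examine both for a first-order autoregression whose mean function is a one-hidden-layer ReLU network, fitted by least squares with truncated weights and $s$ more neurons than it needs. The spare neurons form $\lfloor s/3\rfloor$ narrow spikes that fit noise. The spikes vanish, but each one disconnects the fit on its left from the fit on its right. The root-$n$ error therefore behaves like that of a piecewise linear regression with $\lfloor s/3\rfloor$ additional random change points. For $s\le2$ its limit is the Gaussian law obtained with the correct width. For $3\le s\le5$ the change point is a draw from an explicit Gibbs distribution, and a Poisson description covers all multiples of three. We then prove that the forward bootstrap is pertinent if and only if $s\le2$. It fails for every $s\ge3$, although the bootstrap series is uniformly mixing and its stationary density converges uniformly.

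***Keywords:*** Forward bootstrap, Pertinence, Over-parametrization, Free-knot splines

***2020 Mathematics Subject Classification codes:*** 62F40, 62M20, 62M45, 62E20

## 1 Introduction

A forecast of a time series errs for two reasons: the next innovation is unknown, and the model has been estimated. Intervals formed from residual quantiles ignore the second. Pan and Politis (2016) proposed to recover it by the forward bootstrap, which simulates a new series from the fitted autoregression and fits the model again. The resulting interval is called pertinent when the error of the refit has asymptotically the same law as the error of the original fit. Politis and Wu (2023) developed the method for multi-step prediction with kernel estimators.

Wu (2026) carried this programme over to least-squares ReLU networks. Since no limit law was available for their estimation error, that paper assumes one, as its assumption A7. It then studies the mixing and the stationary law of the bootstrap series, and argues that pertinence follows. However, a network seldom has exactly the number of neurons that the mean function needs. The spare neurons are fitted to noise, and the forward bootstrap makes them part of the truth. We ask how many spare neurons pertinence can tolerate.

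Without spare neurons the theory is classical. Asymptotic normality was proved by White (1989) for identified smooth networks, by Feder (1975) for segmented regression, and by Chan and Tsay (1998) for continuous threshold autoregressions. Franke and Neumann (2000) validated the bootstrap for identified networks. For growing networks, Shen et al. (2023) proved normality of an average of the fitted values.

With spare neurons, attention has gone mainly to the training error. Fukumizu (2003) showed that the likelihood ratio can diverge at rate at least $\log n$. Rynkiewicz (2016, 2019) obtained limits for the residual sum of squares through a Donsker property, which fails in our model. Hayasaka et al. (2004) showed in simplified models that estimates of redundant parameters are not asymptotically normal. The closest antecedent of our threshold is Shen, Han and Han (2022). They found that the minimax risk of free-knot linear splines changes from order $\log\log n$ to order $\log n$ at three knots, the number needed to form a bump. None of these works gives the law of the prediction made by a ReLU network with spare neurons, or the behaviour of its bootstrap.

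We treat both questions for one hidden layer and one lag. We represent the root-$n$ error for every number of spare neurons, and identify its limit when that number is at most five or a multiple of three. To our knowledge this is the first verification of A7 for an over-parametrized ReLU network. We then show that pertinence survives two spare neurons and no more. Thus A7, mixing and convergence of the stationary law do not together imply pertinence.

Section 2 describes the networks. Section 3 gives the results, and Section 4 discusses their scope. The proofs are in the Appendix.

## 2 ReLU Networks with Spare Neurons

We fit the network on a compact window, as in Kurisu et al. (2025). Any window will do, and we take $I=[0,1]$.

**Definition 1.** Fix $\Lambda>0$. The class $\mathcal N_H$ consists of the functions
$$f(x)=c_0+c_1x+\sum_{i=1}^Ha_i(x-z_i)_+,\qquad c_0,c_1\in\mathbb R,\quad |a_i|\le\Lambda,\quad z_i\in I,$$
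on $I$, continued by $f(0)$ to the left and by $f(1)$ to the right. The $z_i$ are the knots.

**Remark 1.** On $I$, these are exactly the ReLU networks with $H$ hidden neurons, a linear skip connection, and input and output weights truncated at $\sqrt\Lambda$. Truncation is the device proposed in Wu (2026) to secure the Lipschitz condition C1 of that paper.

## 3 Point Predictions and Prediction Intervals

We observe $Y_0,\dots,Y_n$ from the stationary series
$$Y_t=f_0(Y_{t-1})+\epsilon_t,$$
and make two assumptions.

- **A1.** $f_0\in\mathcal N_k$ for some $k\ge0$. Its knots $\tau_1,\dots,\tau_k$ are distinct points of $(0,1)$, and its coefficients satisfy $0<|a_i^0|<\Lambda$.
- **A2.** The innovations are i.i.d., centred and sub-Gaussian. They have variance $\sigma^2$ and a positive Lipschitz density $p$.

The stationary density $\pi$ is then positive and Lipschitz. Fix the number $s\ge0$ of spare neurons, and put
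$$H=k+s,\qquad m=\lfloor s/3\rfloor .$$
The estimator $\hat f$ is any measurable minimizer over $\mathcal N_H$ of
$$\sum_{t=1}^n\big(Y_t-f(Y_{t-1})\big)^2\,\mathbb 1\{Y_{t-1}\in I\}. \tag{1}$$

### 3.1 Limit law of the point prediction

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(I,\pi)$. Let $W$ be white noise on this space, that is, the centred Gaussian process with covariance $\langle g,h\rangle$. We call the points of $\mathcal A=\{0,\tau_1,\dots,\tau_k,1\}$ *anchors*, and write $I^\circ=I\setminus\mathcal A$.

For a finite set $T\subset I$, let $S_T$ be the space of functions that are affine between consecutive points of $\mathcal A\cup T$, with jumps allowed. Let $P_T$ be the orthogonal projection on $S_T$, and put $P_TW=\sum_iW(e_i)e_i$ for an orthonormal basis $(e_i)$ of $S_T$. The normalized estimation error is
$$Z_n(y)=\sqrt n\,\big(\hat f(y)-f_0(y)\big)/\sigma .$$

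**Theorem 3.1.** *Under A1 and A2, there are random sets $T_n$ of $m$ points and copies $W_n$ of $W$ such that*
$$Z_n(y)=(P_{T_n}W_n)(y)+o_p(1)\qquad\text{for every }y\in I^\circ. \tag{2}$$
*The points of $T_n$ are bounded away, in probability, from each other and from $\mathcal A$. With probability tending to one, each has three, four or five knots of $\hat f$ within distance $o(1)$, and all other knots are within $o(1)$ of $\mathcal A$. The sequence $Z_n(y)$ is tight, and all its subsequential limit laws are continuous.*

*In the following cases $Z_n(y)$ converges in law to $(P_TW)(y)$, jointly for finitely many $y\in I^\circ$.*

*(i) If $s\le2$, then $T=\emptyset$.*

*(ii) If $3\le s\le5$, then $T$ is a single point. Its conditional density given $W$ is proportional to*
$$\pi(z)^{1/3}\exp\Big\{\tfrac12\|P_{\{z\}}W\|^2\Big\},\qquad z\in I. \tag{3}$$

*(iii) If $s=3m$, let $\{(z_i,\xi_i)\}$ be a Poisson process on $I\times\mathbb R$, independent of $W$, with intensity $\pi(z)^{1/3}e^{-\xi/2}\,dz\,d\xi$. Then $T$ is the almost surely unique set of $m$ of the points $z_i$ that maximizes*
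$$\|P_TW\|^2+\sum_{z_i\in T}\xi_i .$$

**Remark 2 (What the spare neurons do).** One or two spare neurons drift to the anchors. There they lower (1) by an amount of order $\log\log n$, through the edge effect of Darling and Erdős (1956), and leave the prediction unchanged to first order. Three neurons do better by forming a spike of width about $n^{-1/3}$, which lowers (1) by about $\frac23\sigma^2\log n$. The steep sides of the spike can absorb any jump of order $n^{-1/2}$, so the spike acts as a free change point. It thereby alters the prediction at a fixed distance from itself.

**Remark 3 (Least squares as posterior sampling).** Formula (3) is the posterior density of a change point in the white noise model, under the prior $\pi^{1/3}$ for its position and Lebesgue measure on $S_{\{z\}}$ for the signal. The gains of competing spikes form a Poisson process, as is familiar for scan statistics (Siegmund and Venkatraman, 1995). They supply exactly the Gumbel perturbation that turns maximization into sampling (see Maddison et al., 2014). The limit does not depend on $\Lambda$.

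### 3.2 Pertinent prediction interval

We use smoothed residuals, as in the theory of Wu (2026).

- **A3.** The bandwidth satisfies $\varsigma_n\asymp n^{-\beta}$ for some $0<\beta<1/3$.

**Algorithm 1 (Forward bootstrap).**

1. Compute $\hat f$ and the centred residuals.
2. Draw i.i.d. innovations $\epsilon_t^*$, each a randomly chosen centred residual plus an independent $N(0,\varsigma_n^2)$ variable.
3. From any observed starting value, and after any burn-in, generate $Y_0^*,\dots,Y_n^*$ by $Y_t^*=\hat f(Y_{t-1}^*)+\epsilon_t^*$.
4. Minimize (1) over $\mathcal N_H$ for this series, obtaining $\hat f^*$.
5. To predict from the state $y$, add to $\hat f(y)$ the bootstrap quantiles of $\epsilon_{n+1}^*+\hat f(y)-\hat f^*(y)$.

Let $P^*$ denote probability given the data, and put
$$Z_n^*(y)=\sqrt n\,\big(\hat f^*(y)-\hat f(y)\big)/\sigma,\qquad D_n(y)=\sup_v\big|P^*(Z_n^*(y)\le v)-P(Z_n(y)\le v)\big| .$$

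**Definition 2.** The interval is pertinent at $y$ if the following conditions hold.

- **D1.** The distribution function of $\epsilon_t^*$ converges uniformly, in probability, to that of $\epsilon_t$.
- **D2.** $D_n(y)\to0$ in probability.
- **D3.** $\epsilon_{n+1}^*$ and $\hat f^*$ are independent given the data.

The distance $D_n(y)$ does not depend on the normalization. Under A7, this definition is equivalent to the one in Wu (2026). Condition D3 holds by construction. The next lemma shows that the bootstrap series is well behaved for every $s$.

**Lemma 3.2.** *Under A1–A3, $\|\hat f-f_0\|_\infty=O_p((\log n/n)^{1/3})$ and D1 holds. There is $c>0$ such that, with probability tending to one, the transition density of the bootstrap series is at least $c$ on $I$ from every state, and its stationary density satisfies $\|\pi^*-\pi\|_\infty\le n^{-c}$. In particular, the bootstrap series is geometrically $\beta$-mixing with constants free of $n$.*

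Pertinence therefore depends on D2 alone.

**Theorem 3.3.** *Assume A1–A3, and let $y\in I^\circ$.*

*(i) If $s\le2$, the interval is pertinent at $y$.*

*(ii) If $s\ge3$, there is $\varepsilon>0$ such that $\liminf_nP(D_n(y)>\varepsilon)>0$. Hence pertinence at $y$ fails along every subsequence.*

**Remark 4.** For $s=3$, the error has a continuous limit law, the network is uniformly consistent, and the bootstrap series has the right stationary law in the limit. Yet D2 fails. The mean function of the bootstrap world contains a steep step of height of order $n^{-1/2}$, and the refit is sensitive to features of that size. This is an instance of the link between bootstrap failure and lack of local equivariance described by Beran (1997). The coverage still tends to its nominal level, since both estimation errors tend to zero. What is lost is the correct account of estimation variability.

## 4 Discussion

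We have found the exact number of spare neurons that pertinence tolerates in a shallow ReLU autoregression. The obstruction is created by the estimator itself, and it is invisible in the mixing rate and the limiting stationary law of the bootstrap series.

The results have three limitations. First, they concern one lag, one hidden layer and a fixed width. They show that the passage from A7 to D2 in Wu (2026) needs a further hypothesis, but they do not settle D2 for the growing architectures of that paper. Secondly, when $s\ge7$ is not a multiple of three, we prove A7 only along subsequences, because we have not determined how the leftover neurons are allocated. Theorem 3.3 does cover these cases. Thirdly, the results concern global minimizers and rest on terms of order $\log n$ and $\log\log n$. We make no claim about moderate samples or about training that stops early.

## Appendix A: Proof

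We take $\sigma=1$, which amounts to dividing (1) by $\sigma^2$. The constants $C$ and $c$ may change from line to line. We write $\lambda=\log\log n$, and "w.h.p." for "with probability tending to one". The inequalities of Dudley, Borell and Sudakov and the Cameron–Martin formula are as in Lifshits (1995).

Let $\mathcal H(C)$ be the set of functions $h=\sqrt n(f-f_0)$ on $I$ with $f\in\mathcal N_H$ and $\|h\|^2\le C\log n$. Let $\hat h$ and $\hat h^*$ correspond to $\hat f$ and $\hat f^*$, so that $Z_n=\hat h$ and $Z_n^*=\hat h^*-\hat h$. Put
$$M(h)=2W(h)-\|h\|^2 .$$
We use four elementary facts.

**F1.** The Lipschitz constant of $h=\sqrt n(f-f_0)$ is at most $C(\sqrt n+\|h\|)$. On $\mathcal H(C)$ this gives $\|h\|_\infty^3=O(\sqrt n\log n)$. Moreover, $f$ then has a knot within $n^{-1/3}\log n$ of each $\tau_i$. Otherwise the kink of $h$ at $\tau_i$ would force $\|h\|^2\ge c\log^3n$.

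**F2.** List the breakpoints of a piecewise affine function $h$ in order, repeating $0$, $1$ and each point where a jump is allowed. Then $h$ is a sum of *tents*, that is, multiples of the linear B-splines on three consecutive breakpoints. Each tent has norm at most $C\|h\|$. Indeed, the squared norm of an affine piece is comparable to its length times the sum of its squared end values.

**F3.** All our classes have boundedly many parameters of polynomial size, and $\varepsilon$-covering numbers at most $(n/\varepsilon)^C$. We call an error of norm $O(1/\log n)$ *negligible*. By Dudley's bound, negligible errors change $M$ by $o_p(1)$, uniformly over functions of squared norm $O(\log n)$.

**F4.** If a class has norms at most $r$, where $r\ge2$, and covering numbers at most $A(r/\varepsilon)^C$, where $A\ge1$, then
$$P(\sup M>v)\le CA(r+v)^Ce^{-v/2},\qquad v\ge0. \tag{4}$$
To see this, assume $\log A\le v$ and take a net of mesh $c(r+v)^{-2}$. At each net point $Ee^{M/2}=1$, so $P(M>v-1)\le e^{(1-v)/2}$. By the inequalities of Dudley and Borell, passing to the net changes $M$ by more than one with probability at most $Ce^{-v}$.

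Let $P^J$ be the projection on the affine functions supported on an interval $J$. Applying (4) with $A=2^{Ci}$ gives, for large $K$ and all $i\ge1$,
$$P\Big(\sup_{|J|\ge2^{-i}}\|P^JW\|^2>Ki\Big)\le Ce^{-Ki/4}. \tag{5}$$

### A.1 Gaussian approximation and proof of Lemma 3.2

**Lemma A.1.** *For some $C_0$, both $\hat h$ and $\hat h^*$ lie in $\mathcal H(C_0)$ w.h.p. There are white noises $W$ and $W^*$, with $W^*$ independent of the data and of $W$, for which the following holds uniformly on each $\mathcal H(C)$. Up to terms free of $h$, minus the criterion (1) equals $M(h)+o_p(1)$ for the data and $M^*(h)+o_p(1)$ for the bootstrap series, where*
$$M^*(h)=2W^*(h)+2\langle\hat h,h\rangle-\|h\|^2 .$$

*Proof of Lemmas A.1 and 3.2.* Set $h=0$ outside $I$. The decrease of (1) from $f_0$ to $f$ is $2G(h)-\|h\|_n^2$, where
$$G(h)=n^{-1/2}\sum_t\epsilon_th(Y_{t-1}),\qquad \|h\|_n^2=n^{-1}\sum_th(Y_{t-1})^2 .$$
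Divide $I$ into $\lceil n^{3/5}\rceil$ equal cells $\kappa$, and put $n_\kappa=\lceil n\pi(\kappa)\rceil$. Let $\bar h$ be the step function that agrees with $h$ at the midpoints. By F1, $\|h-\bar h\|_\infty\le Cn^{-1/10}(1+\|h\|)$.

*The rate.* The transition density is bounded, and it is bounded below on $I$. By Freedman's martingale inequality, the number $N_\kappa$ of visits to $\kappa$ is within $Cn^{1/5}\log n$ of the sum of its conditional probabilities, w.h.p. for all $\kappa$. For such a Doeblin chain, a sum of $n$ terms bounded by $B$ differs from its stationary mean by more than $B(v\sqrt n+C)$ with probability at most $2e^{-cv^2}$ (Glynn and Ormoneit, 2002). We apply this to the conditional probabilities, with $B=Cn^{-3/5}$. Thus, w.h.p., for all $\kappa$ and $h$,
$$N_\kappa=n_\kappa\big(1+O(n^{-c})\big),\qquad\big|\|h\|_n-\|h\|\big|\le Cn^{-c}(1+\|h\|).$$

For predictable $d_t$, sub-Gaussianity gives
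$$P\Big(\Big|\sum_t\epsilon_td_t\Big|>v,\ \sum_td_t^2\le r^2\Big)\le2e^{-cv^2/r^2}. \tag{6}$$
The functions $h/(1+\|h\|)$ have a uniform $n^{-2}$-net of size $n^C$. Hence $|G(h)|\le C\sqrt{\log n}\,(1+\|h\|)$ for all $h$, w.h.p. Since $2G(\hat h)\ge\|\hat h\|_n^2$, we get $\hat h\in\mathcal H(C_0)$.

*The coupling.* Continue the series beyond time $n$. Let $V_\kappa$ be the sum of the innovations that follow the first $n_\kappa$ visits to $\kappa$. Each innovation is assigned to a cell before it is drawn, so the $V_\kappa$ are independent sums of i.i.d. variables. On $\mathcal H(C)$, the difference $G(h)-n^{-1/2}\sum_\kappa\bar h(\kappa)V_\kappa$ has the form $\sum_t\epsilon_td_t$ with predictable $d_t$, and w.h.p.
$$\sum_td_t^2\le2\|h-\bar h\|_\infty^2+2n^{-1}\sum_\kappa\bar h(\kappa)^2|N_\kappa-n_\kappa|\le n^{-c}.$$
By (6) and a net as above, this difference is uniformly $o_p(1)$.

A sum of centred i.i.d. variables $\epsilon_t$ can be coupled with a Gaussian variable of the same variance, with mean squared difference at most $CE\epsilon_1^4/E\epsilon_1^2$ (Rio, 2009). Couple the $V_\kappa$ independently in this way. By Kolmogorov's inequality, the largest partial sum of the coupling errors is $O_p(n^{3/10})$. By F1, $h$ has supremum and total variation at most $n^{1/6}\log n$. Summation by parts bounds the effect of the errors by $O_p(n^{-1/30}\log n)$.

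Choose $W$ so that the standardized Gaussian variables are $W(\mathbb 1_\kappa)/\sqrt{\pi(\kappa)}$. The Gaussian sum is then $W(\tilde h)$ with $\|\tilde h-h\|\le n^{-c}$, and F3 gives the claim for the data.

*The bootstrap series.* The uniform rate for $\hat f$ follows from F1. Each centred residual is therefore within $n^{-1/3}\log n$ of its innovation, w.h.p. So the empirical distribution function of the residuals has uniform error $O_p(n^{-1/3}\log n)$. Integration by parts shows that the density $\hat p$ of $\epsilon_t^*$ satisfies
$$\|\hat p-p\|_\infty=O_p\big(\varsigma_n+\varsigma_n^{-1}n^{-1/3}\log n\big).$$
W.h.p. the $\epsilon_t^*$ are uniformly sub-Gaussian, by the law of large numbers for $e^{c\epsilon_t^2}$, and have variance $1+O(n^{-c})$.

The two transition densities thus differ by $O(n^{-c})$, both uniformly and in $L^1$. In particular D1 and the Doeblin bound hold. The resulting contraction gives $\|\pi^*-\pi\|_1=O(n^{-c})$, and one further transition gives the uniform bound. This proves Lemma 3.2.

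Given the data, the bootstrap series now has every property used in the first two steps, up to errors $O(n^{-c})$. Applying those steps to $h-\hat h$ gives the rate for $\hat h^*$ and the approximation $2W^*(h-\hat h)-\|h-\hat h\|^2$. The latter is $M^*(h)$ up to a term free of $h$. ∎

### A.2 Reduction to an allocation problem

**Scales.** Consider the anchors together with the knots of $\hat f$ and $\hat f^*$. For $L=\lambda^{5^i}$ with $0\le i\le\frac1{10}\log\lambda$, the intervals $(e^{-L^5},e^{-L}]$ are disjoint. There are boundedly many distances between our points. Hence, for some deterministic choice of $L$, w.h.p. no distance lies in that interval. The points then form *clusters* of diameter at most $e^{-L^5}$, more than $e^{-L}$ apart. Note that
$$L\ge\lambda,\qquad\log L=o(\lambda),\qquad e^{L^5}=n^{o(1)} .$$

**Blocks.** Put $\ell=e^{-L^4}$. Cut $I$ into *blocks* at the grid points where $\int_0^x\pi^{1/3}\in\ell(\mathbb Z+\omega)$. By averaging over $\omega$, we can fix it so that w.h.p. no knot or anchor is within $\ell^2$ of a grid point. Each cluster then lies in one block.

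Blocks without an anchor are called *ordinary*. There are $N\asymp1/\ell$ of them, and we identify each with its left end. On an ordinary block $b$, the constant $\pi_b=(\ell/|b|)^3$ satisfies $\pi/\pi_b=1+O(\ell)$.

**Local classes.** Let $\mathcal U_j(b)$ consist of the following functions, which use $j$ spare neurons.

- If $b$ is ordinary, take $\sqrt n\sum_{i\le j}a_i(x-z_i)_+$, vanishing to the right of the knots. The knots lie in $b$ and span at most $\ell^3|b|$.
- If $b$ contains a true knot $\tau$ with coefficient $a^0$, take $\sqrt n\{\sum_{i\le j+1}a_i(x-z_i)_+-a^0(x-\tau)_+\}$, again vanishing on the right. The knots are within $\ell^4$ of $\tau$.
- If $b$ contains $1$, take $\sqrt n\sum_{i\le j}a_i(x-z_i)_+$ with knots within $\ell^4$ of $1$. At $0$, take the mirror image.

In each case we require $|a_i|\le\Lambda$ and squared norm at most $(2C_0+2)\log n$. On ordinary blocks this norm is computed with $\pi_b$. Note that $\mathcal U_j(b)=\{0\}$ when $b$ is ordinary and $j\le2$.

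**Splitting the noise.** Let $\Pi$ be the projection on the functions that are affine between consecutive grid points and anchors. With an independent white noise $\tilde W$, put
$$W^c(h)=W(\Pi h)+\tilde W(h-\Pi h),\qquad W^f(h)=W(h-\Pi h)+\tilde W(\Pi h).$$
These are independent white noises. A local function $u$ has support of length $O(\ell^4)$, so $\|\Pi u\|\le C\ell\|u\|$. Hence $W(u)=W^f(u)+o_p(1)$ uniformly. Define the *gain*
$$\gamma_j(b)=\sup_{u\in\mathcal U_j(b)}\big\{2W^f(u)-\|u\|^2\big\},$$
where on ordinary blocks we first make the negligible replacement of $u$ by $u\sqrt{\pi_b/\pi}$.

Gains of different blocks are independent. Rescale an ordinary block to $[0,1]$ by an isometry of $L^2$ spaces. The bound on each slope change becomes $\sqrt n\Lambda(\pi_b|b|^3)^{1/2}=\sqrt n\Lambda\ell^{3/2}$, which is free of $b$. So the vectors $(\gamma_j(b))_j$ are i.i.d. over the ordinary blocks.

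**Layouts.** A *layout* is a family of integers $j_b\ge0$ with $\sum_bj_b\le s$. We require its occupied ordinary blocks to be at least $e^{-L}/2$ from each other and from $\mathcal A$, and call such sets of blocks *admissible*. Neurons in an ordinary block with $j_b\le2$ are called *idle*.

The space $S$ of a layout consists of piecewise affine functions. They may jump at the $\tau_i$ and at ordinary blocks with $j_b\ge2$, and may have kinks at ordinary blocks with $j_b=1$. The *value* of the layout is
$$V=\|P_SW\|^2+\sum_b\gamma_{j_b}(b).$$
Here $P_SW=P_SW^c$. By (5), w.h.p. $\|P_SW\|^2\le CL$ for all layouts.

**Lemma A.2.** *W.h.p., up to a negligible error, $\hat h=\hat g+\sum_b\hat u_b$ with $\hat g\in S$ and $\hat u_b\in\mathcal U_{j_b}(b)$, for the layout given by the knots of $\hat f$. This fitted layout has the following properties.*

*(a) Its value is within $o_p(1)$ of the largest value, and $\|\hat g-P_SW\|=o_p(1)$.*

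*(b) W.h.p. its value exceeds by $c\lambda$ that of every layout with $\sum_bj_b<s$.*

*The same holds for $\hat h^*$. In that case $P_SW$ is replaced by $P_S(W^*+\hat g)$, and the gains are built from $W^*$ with the extra term $2\langle\hat u_b,u\rangle$.*

*Proof.* Consider a function of squared norm $O(\log n)$. On any interval of length at least $e^{-L}/2$ where it is affine, its coefficients are $O(e^{2L})$. Call an affine function *moderate* if its coefficients are at most $e^{3L}$. A moderate function restricted to one block is negligible.

*Changing the exit line.* Let $w$ be the contribution to $h$ of the neurons in one block, with the true neuron subtracted if there is one. Suppose that $w$ has squared norm $O(\log n)$ on the block and equals a moderate function $\phi$ to the right of its knots. Suppose also that the block contains some $\tau_i$, or is ordinary and has at least two neurons. We claim that $\phi$ can be replaced by any moderate $\tilde\phi$, with no new neurons and a negligible change inside the block.

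At $\tau_i$, the coefficients sum to $a_i^0+o(1)$, and $a_i^0\notin\Lambda\mathbb Z$. So one neuron has $c\le|a|\le\Lambda-c$. Changing its coefficient and its knot by $n^{-1/2+o(1)}$ adds $\tilde\phi-\phi$ on its right. The change between the old and the new knot is $O(e^{3L})$.

In an ordinary block, let $D$ be the distance between the extreme knots. If $D\ge n^{-2/5}$, multiply $w$ by $1-n^{-1/20}$. Then add the continuous function that vanishes to the left of the first knot, is affine up to the last knot, and supplies the required correction on the right. This changes two coefficients by at most $n^{-1/10+o(1)}$, so the bound $\Lambda$ is respected. If $D<n^{-2/5}$, then $w$ has squared norm $O(nD^3+e^{6L}\ell)$ on the block. In that case discard it, and produce $\tilde\phi$ with two knots at distance $n^{-2/5}$. This proves the claim.

*Proof of (a).* By F1, each $\tau_i$ has a knot of $\hat f$ in its cluster. Apply the claim with $\tilde\phi=0$ to the clusters of $\hat h$. This produces the $\hat u_b$, and the removed lines go into $\hat g$. A solitary neuron in an ordinary block has a moderate slope, so moving it to the left end of the block is negligible. At $0$, use $(x-z)_+=(x-z)+(z-x)_+$ and the skip connection. This gives the decomposition.

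Conversely, take any layout and any sum $g+\sum_bu_b$ with $g\in S$, $\|g\|^2=O(\log n)$ and $u_b\in\mathcal U_{j_b}(b)$. By the claim with $\phi=0$, this sum is negligibly close to an element of some $\mathcal H(C)$ that uses $k+\sum_bj_b$ neurons. Since $\langle g,u_b\rangle=o(1)$, we have uniformly
$$M\Big(g+\sum_bu_b\Big)=\|P_SW\|^2-\|g-P_SW\|^2+\sum_b\big\{2W^f(u_b)-\|u_b\|^2\big\}+o_p(1).$$
By Lemma A.1, $\hat h$ maximizes $M$ on $\mathcal H(C)$ up to $o_p(1)$. This gives (a). For $M^*$, use in addition
$$\Big\langle\hat h,\,g+\sum_bu_b\Big\rangle=\langle\hat g,g\rangle+\sum_b\langle\hat u_b,u_b\rangle+o(1).$$

*Proof of (b).* It suffices to show that w.h.p. one further neuron raises $M(h)$ by $c\lambda$, for every $h\in\mathcal H(C)$. For $1\le i\le\log n/(16\lambda)$, put $\delta_i=(\log n)^{-4i}$, and let $e_i$ be $(\delta_i-x)_+$ normalized to norm one. Its slope is $O(n^{3/8})$, so one neuron can supply any multiple of $e_i$ of size $O(\sqrt\lambda)$.

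A tent of norm one and width $D$ has inner product at most $C\min(\delta_i/D,D/\delta_i)^{1/2}$ with $e_i$ in absolute value. By F2, $|\langle h,e_i\rangle|\le1$ for all but boundedly many $i$. The $W(e_i)$ have correlations $o(1)$. Split the indices into a sufficiently large fixed number of equal groups. By the inequalities of Sudakov and Borell, w.h.p. every group contains an index with $W(e_i)\ge c\sqrt\lambda$.

Thus each $h$ has an index with both properties. For this index and $r=c\sqrt\lambda/2$,
$$M(h+re_i)-M(h)=2r\{W(e_i)-\langle h,e_i\rangle\}-r^2\ge c^2\lambda/2 .$$
For $M^*$, apply the same argument to $h-\hat h$. ∎

From now on we write $W$ for $W^c$, and likewise in the bootstrap world. Thus $W$ is independent of all the gains.

### A.3 Tails of the gains

Put $v_0=2\log(\ell n^{1/3})=\frac23\log n-2L^4$.

**Lemma A.3.** *(a) For every block $b$, every $j\le s$ and $0\le v=O(\log n)$,*
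$$P(\gamma_j(b)>v)\le\exp\big\{\tfrac12(\lfloor j/3\rfloor v_0-v)+C\lambda\big\}.$$

*(b) Fix an admissible set $T$ of bounded size. Let $\tilde Q$ be the maximum of $\|P_SW\|^2$ over the spaces obtained from $S_T$ by adding at most two idle neurons. Then $P(\tilde Q>v)\le L^Ce^{-v/2}$ for $0\le v=O(L)$.*

*(c) Let $b$ be ordinary and $\gamma=\max_j(\gamma_j(b)+\alpha_j)$. Here $j$ ranges over a non-empty subset of $\{3,4,5\}$, and the $\alpha_j=O(\lambda)$ are constants. There is $\mu=\frac23\log n+O(\lambda)$ such that, uniformly for $|v|\le L^{5/4}$,*
$$N\,P(\gamma>\mu+v)=(1+o(1))\,e^{-v/2}. \tag{7}$$

*Proof.* (a) We bound the $\varepsilon$-covering number of $\mathcal U_j(b)$. Decompose $u$ into tents. By F1, tents narrower than $D_*=c\varepsilon^2n^{-1/3}/\log n$ can be dropped. Label each remaining tent by a dyadic interval of comparable length that meets its support. Given its label, a tent has covering number at most $(\log n/\varepsilon)^C$.

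Each label has $O(\log(n/\varepsilon))$ possible lengths. Choose the positions in order of increasing width. If a tent meets an earlier one, its label has $O(1)$ positions. If it comes within $n^{-1/3}\log n$ of an anchor, its label has at most $(\log n/\varepsilon)^C$ positions. In the remaining case the label has at most $C\ell/D_*$ positions.

Tents of this last kind have disjoint closed supports, and each uses three knots away from the anchors. By F1 there are at most $j$ such knots, and so at most $\lfloor j/3\rfloor$ such tents. The covering number is therefore at most
$$(\ell n^{1/3})^{\lfloor j/3\rfloor}(\log n/\varepsilon)^C,$$
and (4) gives (a).

(b) A jump made by two idle neurons counts as two breakpoints in F2. So at most two breakpoints are free, and every tent touches $\mathcal A\cup T$. The widths lie in $[e^{-L}/2,1]$, so each tent has $O(L)$ possible labels. If $\tilde Q>v$, some $g$ in one of the spaces has $\|g\|^2=v$ and $M(g)>v$. Now apply (4) with $A=L^C$.

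(c) The block contains $c\ell n^{1/3}/\log n$ disjoint symmetric tents of width $n^{-1/3}\log n$. Their multiples of squared norm at most $\log n$ belong to $\mathcal U_3(b)$. For $v\le\log n$, each independently gives a gain above $v$ with probability at least $P(\chi_1^2>v)$. Together with (a), this yields
$$P(\gamma>v_0+r)=e^{-r/2+O(\lambda)},\qquad L^4\le r\le3L^4. \tag{8}$$

Let $\psi(r)=\Phi^{-1}(P(\gamma\le v_0+r))$, where $\Phi$ is the standard normal distribution function. The variable $\gamma$ is a supremum of affine functions of a Gaussian process. For such a supremum, $\psi$ is concave by the inequality of Ehrhard (1983). By (8), $\psi(r)^2=r+O(\lambda)$, so $\psi(r)=\sqrt r+O(1/L)$.

Concavity places the one-sided derivatives of $\psi$ between its difference quotients with steps $\pm L^{5/2}$. For $|r-2L^4|\le2L^{5/4}$ this gives
$$\psi'(r)=\frac{1+O(L^{-3/2})}{2\sqrt r}.$$
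In this range the hazard rate of $\gamma$ is
$$\psi'(r)\big\{\psi(r)+O(1/\psi(r))\big\}=\tfrac12+O(L^{-3/2}).$$
By (8), the tail probability equals $1/N$ at some $r=2L^4+O(\lambda)$. Put $\mu=v_0+r$ and integrate the hazard rate. ∎

For $j\in\{3,4,5\}$, let $\mu_j$ be the centring of $\gamma_j$ in (7), and call $\xi_j(b)=\gamma_j(b)-\mu_j$ a *mark*. Call an ordinary block *$K$-high* if one of its three marks is at least $-K$. By (7),
$$E\,\#\{K\text{-high blocks in an interval of length }\delta\}\le C_K\delta+o(1). \tag{9}$$

### A.4 The fitted layout

Reserve boundedly many ordinary blocks, and call the other ordinary blocks *fresh*. Fix an admissible set $F$ of reserved blocks, sizes $j_1,\dots,j_q\in\{3,4,5\}$ with $0\le q\le m$, and a function $g$. For tuples $\mathbf b$ of $q$ fresh blocks with $F\cup\mathbf b$ admissible, put
$$Q(\mathbf b)=\|P_{F\cup\mathbf b}(W+g)\|^2,\qquad U(\mathbf b)=Q(\mathbf b)+\sum_{i=1}^q\xi_{j_i}(b_i).$$
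Define $\tilde Q$ and $\tilde U$ by also maximizing over the addition of at most two idle neurons. Let $\mathrm{sep}(\mathbf b)$ be the least distance from a point of $\mathbf b$ to the other points of $\mathbf b\cup F\cup\mathcal A$. Call $\mathbf b$ *nearly optimal* if $U(\mathbf b)\ge\max U-1$.

**Lemma A.4.** *For all $\varepsilon,K_0>0$ there is $K$, free of the positions of the reserved blocks, with the following property. If $\|g\|\le K_0$ and $n$ is large, then with probability at least $1-\varepsilon$:*

*(a) every nearly optimal $\mathbf b$ has $Q(\mathbf b)\le K$, $\max_i|\xi_{j_i}(b_i)|\le K$ and $\mathrm{sep}(\mathbf b)\ge1/K$;*

*(b) $\max\tilde U\le K\log L$.*

*Proof.* By the Cameron–Martin formula, an event of probability $\varepsilon$ for $g=0$ has probability at most $e^{K_0^2/2}\sqrt\varepsilon$ for general $g$. So assume $g=0$. Each $Q(\mathbf b)$ is then chi-squared with boundedly many degrees of freedom. This settles (a) when $q=0$.

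For $q\ge1$, let $E_i$ be the set of tuples with $2^{-i}<\mathrm{sep}(\mathbf b)\le2^{1-i}$. Then $|E_i|\le CN^q2^{-i}$, and only indices $i=O(L)$ occur. By (7) and (5), for large $K_1$ the following three events have probability close to one.

- All fresh marks are at most $K_1$.
- Every interval of a fixed fine partition contains, for each $j$, a fresh block with $\xi_j\ge-K_1$. In particular $\max U\ge-qK_1$.
- $Q\le K_1i$ on $E_i$ for all $i$. Pieces with both ends in $F\cup\mathcal A$ may be short, but they contribute only boundedly many fixed $\chi_2^2$ variables.

Summing (7) over unit cubes of mark vectors gives, when $Q(\mathbf b)$ and $|v|$ are $O(L)$,
$$P\Big(U(\mathbf b)\ge v,\ \max_i\xi_{j_i}(b_i)\le K_1\,\Big|\,W\Big)\le CN^{-q}\big(1+Q(\mathbf b)+|v|\big)^qe^{(Q(\mathbf b)-v)/2}. \tag{10}$$
The chi-squared density gives $E[(1+Q)^qe^{Q/2};\,Q\le K_1i]\le Ci^C$. Take $v=-qK_1-1$. The probability that the three events occur and a nearly optimal tuple lies in $\bigcup_{i>i_0}E_i$ is then at most $C\sum_{i>i_0}i^C2^{-i}$. This is small for large $i_0$. The remaining nearly optimal tuples have $Q\le K_1i_0$, so their marks are bounded below. This proves (a).

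For (b), we have $\tilde Q\le CL$ for all tuples w.h.p. Lemma A.3(b) gives $E[e^{\tilde Q/2};\,\tilde Q\le CL]\le L^C$. Apply (10) with $\tilde Q$ and $v=K\log L$, and sum over the tuples. The result is at most $L^{C-K/2}$, which tends to zero for large $K$. ∎

**Lemma A.5.** *W.h.p. the fitted layout occupies a set $T_n$ of exactly $m$ ordinary blocks, each with three, four or five neurons. W.h.p. the bootstrap layout occupies a set $T_n^*=F\cup\mathbf b$ of at most $m$ ordinary blocks. Here $F\subset T_n$, and $\mathbf b$ is nearly optimal for some sizes in $\{3,4,5\}$, with noise $W^*$, shift $g=\hat g$ and reserved set $T_n$. For $y\in I^\circ$,*
$$\hat h(y)=\hat g(y)+o_p(1)=(P_{T_n}W)(y)+o_p(1), \tag{11}$$
$$Z_n^*(y)=\big(P_{T_n^*}(W^*+\hat g)\big)(y)-\hat g(y)+o_p(1). \tag{12}$$

*Proof.* Recall that ordinary blocks have zero gain for $j\le2$, and that $\log N=L^4+O(1)$. By Lemma A.3(a) and a union bound, w.h.p. all blocks satisfy
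$$\gamma_j(b)\le\tfrac23\lfloor j/3\rfloor\log n+C\lambda .$$
The bound improves by $2L^4$ if $j\ge6$, or if $b$ contains an anchor and $j\ge3$. The term $\|P_SW\|^2$ is at most $CL$.

By Lemma A.4(a), some layout with $m$ triples has value at least $\frac23m\log n-C\lambda$. So the fitted layout has $m$ ordinary blocks with sizes $j_i\in\{3,4,5\}$, and at most two idle neurons.

Suppose it has an idle neuron, and let $\alpha$ be its total gain from the anchor blocks. By Lemma A.4(b), its value is at most $\alpha+\sum_i\mu_{j_i}+O_p(\log L)$. Remove the idle neurons and place the $m$ blocks optimally. By Lemma A.4(a), this gives a layout with fewer than $s$ neurons and value at least $\alpha+\sum_i\mu_{j_i}-O_p(1)$. Since $\log L=o(\lambda)$, this contradicts Lemma A.2(b).

Thus $T_n$ is nearly optimal for one of finitely many size vectors. In particular $\|\hat g\|=O_p(1)$.

For the bootstrap, condition on the real world. Keep fixed the numbers of neurons in the anchor blocks, and in the set $F$ of blocks of $T_n$ that hold at least three neurons. There are finitely many possibilities. The other $s'$ spare neurons are idle or lie in blocks outside $T_n$, where the gains have the same law as before. The two comparisons just made show that these neurons form $\lfloor s'/3\rfloor$ fresh blocks with sizes in $\{3,4,5\}$, and that none is idle.

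By Lemma A.4(a) and (9), the distance from $y$ to $T_n\cup T_n^*$ is bounded away from zero in probability. Near $y$ all the functions concerned are affine, and the local terms vanish. So the $L^2$ approximations of Lemma A.2 also hold at the point $y$. ∎

### A.5 Proof of Theorem 3.1

Lemmas A.4 and A.5 give (2), the description of the knots, and tightness. They also give (i), where $m=0$.

For fixed $T$, the variable $(P_TW)(y)$ is Gaussian with variance at least $1/\pi(J)\ge1$, where $J$ is the piece containing $y$. Outside an event of probability $\varepsilon$, the blocks of $T_n$ are $K$-high. The number of tuples of $K$-high blocks has bounded mean, and these blocks are independent of $W$. Hence
$$P\big(|(P_{T_n}W)(y)-v|\le\delta\big)\le\varepsilon+C_K\delta$$
for all $v$. So every subsequential limit law is continuous.

Let $s=3m$. Then $T_n$ maximizes $\|P_TW\|^2+\sum_{b\in T}\xi_3(b)$ up to $o_p(1)$. The empirical law of the blocks converges to the law with density proportional to $\pi^{1/3}$. By (7), the points $(b,\xi_3(b))$ converge to the Poisson process in (iii), up to an irrelevant shift of all marks. They are independent of $W$.

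The map $T\mapsto P_TW$ is almost surely continuous on tuples of distinct points of $I^\circ$. Lemma A.4(a) confines the maximization, with probability close to one, to a compact set of such tuples and marks. Its proof applies to the Poisson process too, with integrals in place of sums, so the limiting maximum is attained. It is unique because the marks have densities. The argmax theorem now gives
$$(T_n,\hat g)\Rightarrow(T,P_TW)\quad\text{in }I^m\times L^2(I,\pi), \tag{13}$$
jointly with the values at finitely many $y$. This proves (iii).

Let $3\le s\le5$, and condition on the gains of the anchor blocks. Let $\alpha_j$ be the best total gain from those blocks with $s-j$ spare neurons. By Lemma A.3(a), w.h.p. $\alpha_j=O(\lambda)$. The single point of $T_n$ maximizes, up to $o_p(1)$,
$$\|P_{\{b\}}W\|^2+\max_{3\le j\le s}\big(\gamma_j(b)+\alpha_j\big).$$
Lemma A.3(c) applies to the last term, and Lemma A.4(a) applies for each $j$. So (13) holds with the limit in (iii) for $m=1$.

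Given $W$, the points $(z_i,\xi_i+\|P_{\{z_i\}}W\|^2)$ form a Poisson process whose intensity is the product of (3) and $e^{-\xi/2}$. This process has a highest point, so (3) is integrable. By the product form, the position of the highest point has density proportional to (3). This proves (ii). ∎

### A.6 Proof of Theorem 3.3

**The case $s\le2$.** Here $T_n=T_n^*=\emptyset$ and $\hat g\in S_\emptyset$. By (12), $Z_n^*(y)=(P_\emptyset W^*)(y)+o_p(1)$. Since $W^*$ is independent of the data and the limit law is continuous, $D_n(y)\to0$ in probability.

**The case $3\le s\le5$.** Let $\nu$ be the limit law of $Z_n(y)$. If the assertion fails, then $D_n(y)\to0$ in probability along a subsequence. We show that $\nu$ would then equal two different Gaussian laws.

Let $\tau_-<y<\tau_+$ be the neighbouring anchors. Fix $z\in(y,\tau_+)$ and put $\vartheta=\mathbb 1_{(z,1]}$. The number $(P_\emptyset\vartheta)(y)$ is the $\pi$-integral over $(z,\tau_+)$ of a fixed non-zero affine function. It therefore vanishes for at most two values of $z$, which we exclude.

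Put $d_b=\vartheta-P_{\{b\}}\vartheta$. An affine function cannot follow a jump, so $\|d_b\|^2\ge c|b-z|$. Up to sign, $d_b$ is the indicator of the interval between $b$ and $z$ minus its projection. For $b$ near $z$ that projection is uniformly $O(|b-z|)$, so
$$\|d_b\|^2+|d_b(y)|\le C|b-z| .$$
The Hölder continuity of Brownian motion gives $|W^*(d_b)|\le O_p(1)|b-z|^{2/5}$ near $z$. This bound extends to all $b$, because the $d_b$ have uniformly bounded variation.

Consider Lemma A.4 with $q=1$, $F=\emptyset$ and $g=R\vartheta$. Up to a term free of $b$,
$$U(b)=U_0(b)-R^2\|d_b\|^2-2RW^*(d_b),$$
where $U_0$ corresponds to $g=0$ and has maximum $O_p(1)$. Let $n\to\infty$ and then $R\to\infty$. With probability tending to one, this expression is at most $-c\sqrt R$ whenever $|b-z|\ge R^{-3/2}$. Also with probability tending to one, by (7), some block within $R^{-3}$ of $z$ has mark at least $-7\log R$, and there the expression is at least $-8\log R$. So all nearly optimal blocks lie within $R^{-3/2}$ of $z$.

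For $\eta<R^{-3/2}$, consider the real-world event
$$\mathcal E=\{|T_n-z|<\eta,\ \|\hat g-R\vartheta\|<\eta\}.$$
The variable $P_{\{z\}}W$ has full support in $S_{\{z\}}$ and is continuous in $z$, and the density (3) is positive. Hence (13) gives $\liminf P(\mathcal E)>0$. On $\mathcal E$, the laws of $W^*+\hat g$ and $W^*+R\vartheta$ are within $\eta$ in total variation.

By Lemma A.5, $T_n^*$ is empty, or equals $T_n$, or is a nearly optimal fresh block. In the last two cases it lies within $R^{-3/2}$ of $z$, outside an event of small conditional probability. Then (12) gives
$$Z_n^*(y)=(P_{T_n^*}W^*)(y)+O(R^{-1/2})+o_p(1),$$
which is close to $(P_{\{z\}}W^*)(y)$. In the first case $Z_n^*(y)=R(P_\emptyset\vartheta)(y)+O_p(1)$, which leaves every compact set as $R$ grows.

Let $\chi\ge0$ be continuous with compact support, and let $\varepsilon>0$. For large $R$, on an event whose probability stays positive, we have shown that
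$$E^*\chi(Z_n^*(y))\le E\chi\big((P_{\{z\}}W)(y)\big)+\varepsilon .$$
Along the subsequence the left side tends in probability to $\int\chi\,d\nu$. Thus $\nu\le N(0,\rho(z))$ as measures, where
$$\rho(z)=\max\Big\{\phi(y)^2:\ \phi\text{ affine},\ \int_{\tau_-}^z\phi^2\pi\le1\Big\}.$$
Both are probability measures, so they are equal. But $\rho$ is strictly decreasing, and $z$ was arbitrary apart from two values. This is a contradiction.

**The case $s\ge6$.** We first show that two spikes can enclose $y$ tightly, and then that the bootstrap error is too large when they do.

Call a layout *proper* if it has the form found in Lemma A.5. Put $I_-=(y-2\delta,y-\delta)$ and $I_+=(y+\delta,y+2\delta)$. Let $\mathcal E$ be the event that every proper layout with value within one of the best proper value satisfies
$$\|P_TW\|^2\le K,\qquad|(P_TW)(y)|\ge\delta^{-1/4}, \tag{14}$$
where $T$ is its set of ordinary blocks. We claim that there is $K$ such that $\liminf P(\mathcal E)>0$ for every small $\delta$.

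For a size vector $\mathbf j$, let $\alpha(\mathbf j)$ be the best gain from the anchor blocks with the remaining neurons. Put $B=\max_{\mathbf j}\{\alpha(\mathbf j)+\sum_i\mu_{j_i}\}$. Some deterministic $j^\circ\in\{3,4,5\}$ occurs in a maximizing vector with probability at least $1/3$. This event depends only on the anchor blocks.

Reserve a block $b_0$ in $I_-$, and blocks $b_3,b_4,b_5$ in the first, third and fifth of five equal parts of $I_+$. Choose $K$, free of $\delta$, so that with probability at least $0.99$ Lemma A.4(a) holds with $g=0$ for all sizes and all subsets $F$ of these four blocks. Put
$$K'=2K+2,\qquad K''=(m+1)K+m(K'+20)+2,$$
and condition on
$$\xi_{j^\circ}(b_0)\ge K'',\qquad\xi_j(b_j)\ge K'\quad(j=3,4,5). \tag{15}$$
This does not affect $W$ or the other blocks. By (7), all marks of $b_3,b_4,b_5$ are at most $K'+20$ with conditional probability at least $0.99$. By (9), with probability $1-O(\delta)$ no fresh $K$-high block lies within $3\delta$ of $y$.

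On all these events, take a proper layout within one of the best. Its fresh blocks are nearly optimal, so it satisfies the first part of (14). It also has two further properties.

- It uses one of $b_3,b_4,b_5$. Otherwise, since $m\ge2$, it has a fresh block of some size $j$. Moving those neurons to $b_j$ would raise the value by at least $K'-2K=2$.
- It uses $b_0$. Otherwise its value is at most $B+K+m(K'+20)$. Placing $j^\circ$ neurons in $b_0$ and completing optimally gives at least $B+K''-mK$, which is larger by two.

The piece containing $y$ is therefore one of three fixed intervals of length at most $4\delta$. For each of them, $(P_TW)(y)$ is Gaussian with variance at least $c/\delta$. So the second part of (14) fails with probability $O(\delta^{1/4})$. For small $\delta$, the conditional probability of $\mathcal E$ given (15) is thus at least $1/4$.

Let $X$ count the quadruples, placed as above, that satisfy (15). By (7), $EX$ stays positive and $EX^2$ is bounded. Since $E[X\mathbb 1_{\mathcal E}]\ge EX/4$, the Cauchy–Schwarz inequality gives $P(\mathcal E)\ge(EX)^2/(16EX^2)$. This proves the claim.

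On $\mathcal E$, outside an event of vanishing probability, we have $\|\hat g\|^2\le K+1$ and $|\hat g(y)|\ge\delta^{-1/4}/2$. Apply Lemma A.4(a) and (9) in the bootstrap world. They give $K_2$, free of $\delta$, such that with conditional probability at least $0.9$ we have $\|P_{T_n^*}(W^*+\hat g)\|\le K_2$, and no fresh block of $T_n^*$ lies within $1/K_2$ of $y$. Let $J$ be the piece of $S_{T_n^*}$ that contains $y$.

- If $|J|\ge\delta^{1/4}$, the first term of (12) is at most $CK_2\delta^{-1/8}$ in absolute value. So $|Z_n^*(y)|\ge\delta^{-1/4}/4$ for small $\delta$.
- If $|J|<\delta^{1/4}$ and $\delta$ is small, both ends of $J$ belong to $T_n$. This leaves at most $m^2$ intervals, determined by the real world. For each, the leading expression in (12) is Gaussian with variance at least $c\delta^{-1/4}$.

By tightness, choose $K_3$ with $P(|Z_n(y)|\le K_3)\ge0.9$ for all large $n$. For small $\delta$, the two cases give $P^*(|Z_n^*(y)|\le K_3)\le0.2$ on $\mathcal E$, outside an event of vanishing probability. There $D_n(y)>1/3$, which completes the proof. ∎
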